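# How Few Transmissions Can Stabilize a Two-Dimensional Feedback System over a Network?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, to leading order, how many output samples a discrete linear two-dimensional (2-D) Roesser system must send through a logarithmic quantizer in order to be stabilized. The plant is assumed stabilizable over a perfect link, controllers are causal in the row-by-row order, and the $\mathcal L_2$ gain from state disturbances must be uniform in the spatial width. For sector bound $\delta$ and gain $\gamma$, let $\ell=\log\min\{1/\delta,\gamma\}$. The least worst-case number of scalar transmissions per site is $m/\ell+O(\ell^{-2}\log\ell)$, where $m$ is the logarithmic Mahler measure of the characteristic polynomial. The lower bound covers all event triggers and nonlinear controllers, and a fixed schedule attains it. Next, triggers that send whole rows are studied. They save nothing in the worst case if the horizontal dynamics are not stable, and otherwise they are limited by the most unstable spatial frequency. Their exact asymptotic cost is obtained for a class of two-state plants. Finally, the results are applied to a heat exchanger model.

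## I. Introduction

Thermal processes, repetitive processes and vehicle platoons evolve along two coordinates, and the Roesser model [2] is a standard description of them. When such a plant is controlled over a network, each point of a space-time grid produces a measurement, so it matters how many measurements can be left unsent.

Yan, Su, Gupta and Antsaklis [1] studied 2-D feedback loops with logarithmic quantizers. Using dissipativity, they designed an event trigger that preserves $\mathcal L_2$ stability on a bounded spatial domain. At each time it sends either the whole row of quantized outputs or nothing. Their conditions are sufficient ones and do not bound the number of events. This suggests two questions. For a given quantizer and gain, what is the smallest fraction of samples that any trigger must send? And what is lost by sending whole rows?

The closest results concern 1-D systems. Elia and Mitter [3] and Fu and Xie [4] found the coarsest quantizer compatible with quadratic stability, and [3] also balances it against the sampling period. The data-rate theorems [5], [6] identify the necessary number of bits with the sum of the logarithms of the unstable eigenvalue moduli. Pearson, Hespanha and Liberzon [7] treat finite alphabets in which silence is free, and [8] quantifies the information in event times. Antunes and Hespanha found optimal schedules for state feedback [10] and showed, under regularity assumptions, that triggering cannot strictly improve both their gain and their rate [9]. In several variables, the Mahler measure is known as the entropy of algebraic $\mathbb Z^d$-actions [11].

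A count of bits does not settle our questions in either direction. A logarithmic quantizer has infinitely many levels, so the capacity of a single event is infinite. On the other hand, the loop has no encoder, so an event carries only the current value of one output at one site. To our knowledge, neither question has been considered before.

The main contribution of this work is a sharp asymptotic law relating the density of events, the quantizer and the gain. The lower bound uses no Lyapunov function and concerns the actual quantizer, not its sector. It rests on the fact that quantized feedback along a fixed schedule keeps the conditional law of a Gaussian disturbance log-concave. The matching schedule is obtained by a greedy determinant argument. We then show that row triggers can be worse than this law by an arbitrarily large factor.

Section II formulates the problem. Section III presents the results, Section IV applies them to the example of [1], and Section V concludes.

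**Notation:** Logarithms are natural, $\log^+s=\max\{0,\log s\}$, and $\mathrm i=\sqrt{-1}$. The Euclidean norm is $|\cdot|$. For a matrix, $\|\cdot\|$ is the operator norm. For a signal, it is the $\mathcal L_2$ norm over the first $J$ rows, where $J$ is arbitrary. The letter $c$ denotes constants that depend only on the plant and on Assumption 1. For a nonzero polynomial $d$,
$$m(d)=\frac1{4\pi^2}\int_{-\pi}^{\pi}\int_{-\pi}^{\pi}\log|d(e^{\mathrm i\phi},e^{\mathrm i\psi})|\,d\phi\,d\psi .$$

## II. Backgrounds

### A. Preliminaries

The *sites* are the pairs $(i,j)$ with position $0\le i<W$ and time $j\ge0$. A *row* consists of the sites with the same $j$. Sites are ordered first by $j$ and then by $i$, and causality refers to this order. Let $z_1,z_2$ be the unit delays in $i$ and $j$, with signals set to zero at negative indices.

With $Z=\operatorname{diag}(z_1I_{n_h},z_2I_{n_v})$, $n_h,n_v\ge1$ and $n=n_h+n_v$, the Roesser plant is
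$$x=Z(Ax+Bu)+w,\qquad y=Cx\in\mathbb R^q. \tag{1}$$
The state $x=(x_h,x_v)$ induces the blocks $A_{kl}$, $B_k$, $C_k$. The disturbance $w=(w_h,w_v)$ includes the boundary data $x_h(0,j)$ and $x_v(i,0)$. We write
$$P=I-ZA,\qquad p=\det P,\qquad m=m(p).$$
A polynomial with constant term one has nonnegative measure $m(\cdot)$ by subharmonicity, so $m\ge0$.

For $0<\delta<1$ and $\theta=(1-\delta)/(1+\delta)$, the logarithmic quantizer is the odd function with
$$\mathcal Q(s)=\theta^k\quad\text{if}\quad \frac{\theta^k}{1+\delta}<s\le\frac{\theta^k}{1-\delta},\qquad k\in\mathbb Z.$$
It satisfies $|\mathcal Q(s)-s|\le\delta|s|$. For $\delta=0$ we let $\mathcal Q$ be the identity.

### B. Problem Formulation

An *event* with label $(i,j,l)$ delivers the value $\mathcal Q(y_l(i,j))$ to the controller.

**Definition 1.** A *scheme* consists, for each $W$, of two Borel rules.

- The *trigger* selects the events of row $j$ as a function of $w$ on rows $0,\dots,j$.
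- The *controller* selects $u(i,j)$ as a function of the labels and values of the events at sites up to and including $(i,j)$.

The scheme is *row-triggered* if each row contains either all $qW$ events or none.

**Definition 2.** A scheme *has gain* $\gamma$ if $\|(x,u)\|\le\gamma\|w\|$ for all $W$, $J$ and $w$. Its *density* is
$$\rho=\limsup_{W\to\infty}\ \sup_w\ \limsup_{J\to\infty}\frac{\#\{\text{events in the first }J\text{ rows}\}}{WJ}\in[0,q].$$

Let $\rho^*(\delta,\gamma)$ be the infimum of the densities of schemes with gain $\gamma$, where $\gamma=\infty$ stands for some finite gain. Define $\rho_{\rm row}(\delta,\gamma)$ in the same way for row-triggered schemes.

When well posed, the loop of [1, Theorem 4] is a row-triggered scheme, with the hold and the second quantizer absorbed into the controller. Our stability requirement differs from that theorem in two ways: disturbances act on all states, and the gain may not deteriorate with the width.

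The following assumption is used only for upper bounds.

**Assumption 1.** There are causal linear maps $\mathcal K$, one for each $W$, such that the feedback $u=\mathcal K(y-\Delta)$ gives $\|(x,u)\|\le c(\|w\|+\|\Delta\|)$ for all $W$, $J$, $w$ and measurement errors $\Delta$.

It holds whenever some Roesser controller makes the closed-loop characteristic polynomial zero-free on the closed unit bidisk.

## III. Main Results

We first treat arbitrary triggers and then row triggers. All proofs are in the appendix.

### A. Limits of Event-Triggered Transmission

The next lemma limits what the infinitely many levels of the quantizer can reveal. Its bound does not depend on the mean or the variance of the input.

**Lemma 1.** Let $0<\delta<1$, and let the real random variable $Y$ be constant or have a log-concave density. Then
$$\sum_a\sqrt{\Pr(\mathcal Q(Y)=a)}\le 10/\sqrt\delta .$$

**Theorem 1.** Suppose that a scheme has gain $\gamma<\infty$ and density $\rho$. For $r>\rho$, put $\chi(r)=1+\log(1+q/r)$. Then
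$$m\le r\left[\frac12+\frac12\log\Big(1+\frac{2n(1+\|A\|)^2\gamma^2}{r-\rho}\Big)+\chi(r)\right]. \tag{2}$$
If $\delta>0$, then also
$$m\le r\big[\log(100/\delta)+2\chi(r)\big]. \tag{3}$$

Inequality (2) holds even for exact samples, and (3) holds however large the gain is. The terms in $\chi$ account for information conveyed by the positions of the events.

### B. An Asymptotically Optimal Schedule

**Theorem 2.** Under Assumption 1, for all sufficiently large finite $\ell=\log\min\{1/\delta,\gamma\}$,
$$\left|\rho^*(\delta,\gamma)-\frac m\ell\right|\le c\,\frac{\log\ell}{\ell^2}. \tag{4}$$
The upper bound is attained by a linear controller and a fixed schedule. The schedule is periodic in both coordinates, apart from a number of columns at the right edge that is bounded independently of $W$.

Thus, when $m>0$, adapting the events to the data gives no first-order saving in the worst case.

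**Remark 1.** The design keeps the controller $\mathcal K$ and replaces the hold by a finite-memory reconstructor. A sample is scheduled when its prediction error from earlier samples would exceed a threshold. This is an offline form of variance-based triggering [12]. Counting such samples through a determinant is a familiar device in Gaussian process optimization [13].

### C. Triggering of Whole Rows

When $A_{11}$ is Schur stable, define
$$F(z)=A_{22}+zA_{21}(I-zA_{11})^{-1}A_{12},\qquad \mu(\phi)=\sum_k\log^+|\lambda_k(F(e^{\mathrm i\phi}))|,$$
where the $\lambda_k$ are eigenvalues. The function $\mu$ is continuous and even. Since $p=\det(I-z_1A_{11})\det(I-z_2F(z_1))$, Jensen's formula gives
$$m=\frac1{2\pi}\int_{-\pi}^{\pi}\mu(\phi)\,d\phi\ \le\ \bar m:=\max_\phi\mu(\phi). \tag{5}$$

**Theorem 3.**

(i) If $A_{11}$ is not Schur stable, every row-triggered scheme with finite gain has the maximal density $q$.

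(ii) If $A_{11}$ is Schur stable, then $\rho_{\rm row}(\delta,\gamma)\ge(\bar m-o(1))/\log\gamma$ as $\gamma\to\infty$, uniformly in $\delta\in[0,1)$.

For the following plants, these lower bounds describe row triggers completely.

**Theorem 4.** Let $x_h$, $x_v$, $u$ and $y$ be scalar. Suppose that $|A_{11}|<1$, $|A_{22}|<1$, $C_1B_1\ne0$, $m>0$, and that Assumption 1 holds. Then, as $\ell\to\infty$,
$$\rho_{\rm row}(\delta,\gamma)=(1+o(1))\max\left\{\frac{m}{\log(1/\delta)},\ \frac{\bar m}{\log\gamma}\right\}. \tag{6}$$

**Remark 2.** The leading term in (4) is the same maximum with $m$ in both places. For these plants, sending whole rows therefore costs gain but, to first order, no quantizer resolution. The controller can steer the output within a transmitted row so that the static quantizer acts as a predictive coder [14].

## IV. Example

Consider the heat exchanger equation $s_{xt}=a_1s_t+a_2s_x+a_0s+u$, together with the discrete Roesser model that [1] associates with it for sampling periods $h_1=h_2=h$. Here $C=(1\ \ 1)$. Put $\tau=e^{-h}$.

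First take the values of [1], namely $a_0=a_1=1$, $a_2=-1$ and $h=0.1$. Then
$$A=\begin{pmatrix}e^h&0\\1-\tau&\tau\end{pmatrix},\qquad B=\begin{pmatrix}e^h-1\\0\end{pmatrix},\qquad m=h .$$
Under $u=-3y$ the characteristic polynomial is $(1-\tau z_2)(1-z_1\lambda(z_2))$, where the Möbius map $\lambda$ sends the closed unit disk into the disk with diameter $[0.47,0.81]$. Hence Assumption 1 holds, and Theorem 2 gives $\rho^*\sim0.1/\ell$. Since $A_{11}>1$, every row-triggered scheme with finite gain has density one. The savings simulated in [1] thus cannot persist for worst-case disturbances with a gain that is uniform in the width.

Next change $a_1$ to $-1$, and let $h<\log3$. Then
$$A=\begin{pmatrix}\tau&2(1-\tau)\\1-\tau&\tau\end{pmatrix},\qquad B=\begin{pmatrix}1-\tau\\0\end{pmatrix},\qquad F(z)=\tau+\frac{2(1-\tau)^2z}{1-\tau z}.$$
The feedback $u=-2y$ gives a stable triangular closed loop. Direct calculation shows that $\bar m=\log(2-\tau)$, and that $|F(e^{\mathrm i\phi})|>1$ exactly when $|\phi|<\phi_0=2\arcsin\sinh(h/2)$. By (4)–(6), as $\gamma\to\infty$ with $\delta\le1/\gamma$,
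$$\rho_{\rm row}/\rho^*\to\bar m/m\ge\pi/\phi_0 .$$
This ratio exceeds $31$ at $h=0.1$ and is unbounded as $h\to0$.

## V. Conclusion

For Roesser plants that are stabilizable over a perfect link, the least density of transmissions is $m/\ell$ up to the error in (4). Sending whole rows can cost an arbitrarily large factor more, or remove all savings.

Our constructions use an unquantized actuator link, and they use samples from earlier rows on both sides of the current position. The lower bounds also apply to quarter-plane causal controllers. Whether those controllers attain the same constant is left open.

## Appendix

### A. Auxiliary Results

The first lemma is a Szegő-type estimate.

**Lemma 2.** Let $D(z_1,z_2)$ be a real square polynomial matrix with $D(0,0)=I$, and let $D_{W,J}$ be its matrix on a $W\times J$ rectangle. There are $c,\alpha>0$, depending only on $D$, such that for $0<t\le1$,
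$$\left|\frac{\log\det(D_{W,J}^TD_{W,J}+tI)}{2WJ}-m(\det D)\right|\le ct^\alpha+\frac ct\Big(\frac1W+\frac1J\Big).$$
The term $ct^\alpha$ is not needed in the lower bound.

*Proof.* Replace the delays by cyclic shifts. The regularized Gram matrix changes by rank at most $c(W+J)$, and both versions have spectrum in $[t,c]$. By interlacing, the log-determinant changes by at most $c(W+J)/t$.

The discrete Fourier transform turns the cyclic log-determinant, divided by $WJ$, into a Riemann sum for $\log\det(D^*D+tI)$ on the torus. This function has Lipschitz constant at most $c/t$. With $d=\det D$ and $0<\alpha\le1$, it lies between $\log|d|^2$ and
$$\log(|d|^2+ct)\le\log|d|^2+\alpha^{-1}(ct)^\alpha|d|^{-2\alpha}.$$

Finally, $|d|^{-2\alpha}$ is integrable for small $\alpha$. To see this, write $d=d_0(z_1)\prod_k(z_2-\zeta_k(z_1))$, factor $d_0$, and apply Hölder's inequality in each variable. The integrals $\int|e^{\mathrm i\phi}-\zeta|^{-s}d\phi$ are bounded uniformly in $\zeta$ for fixed $0<s<1$. ∎

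**Lemma 3.** Let $T$ be block lower triangular with identity diagonal blocks. Let $\zeta=(\zeta_1,\zeta_2,\dots)=T^{-1}\omega$, where $\omega$ is standard Gaussian. Suppose that
$$X_a=\zeta_a+g_a(E_1\zeta_1,\dots,E_{a-1}\zeta_{a-1})$$
with Borel maps $g_a$ and matrices $E_a$ of total rank at most $k$. Then, for $t,R>0$,
$$\Pr(|X|^2\le R)\le e^{tR/2}\,(1+\|T\|^2/t)^{k/2}\,\det(T^TT+tI)^{-1/2}.$$

*Proof.* Let $E=\operatorname{diag}(E_a)$. We may assume that its rank is $k$. The map $\zeta\mapsto X$ is a composition of shears, so it preserves Lebesgue measure. By induction on $a$, its inverse has the form $\zeta=X+h(EX)$. If $d$ is the dimension, the probability is therefore at most
$$e^{tR/2}(2\pi)^{-d/2}\int\exp\Big(-\tfrac12|T(X+h(EX))|^2-\tfrac t2|X|^2\Big)dX .$$

Split $X=X'+X''$ with $X'\in\ker E$ and $X''\perp\ker E$. Let $H=T^TT+tI$, and let $H'$ be its compression to $\ker E$. For fixed $X''$ the term $h(EX)$ is constant. Hence the integral over $X'$ is at most $(2\pi)^{(d-k)/2}(\det H')^{-1/2}e^{-t|X''|^2/2}$. Integration over $X''$ contributes $(2\pi/t)^{k/2}$. Fischer's inequality $\det H\le\|H\|^k\det H'$ completes the proof. ∎

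The last lemma is the standard coprime factorization in two variables [16].

**Lemma 4.** There are polynomial matrices $D$ and $N$, with $D$ of size $q\times q$, such that $DC=NP$, $D(0,0)=I$ and $m(\det D)\le m$.

*Proof.* Let $\mathcal R=\mathbb R[z_1,z_2]$. The row vectors $d\in\mathcal R^q$ with $dC\in\mathcal R^nP$ form a module isomorphic to the kernel of $(d,d')\mapsto dC-d'P$. It is projective because $\mathcal R$ has global dimension two, and hence free [17]. It has rank $q$ because it contains $p\mathcal R^q$. Take a basis as the rows of $D$.

The map $d\mapsto dC$ embeds $\mathcal R^q/\mathcal R^qD$ into $\mathcal R^n/\mathcal R^nP$. Comparing lengths after localization at each irreducible polynomial shows that $\det D$ divides $p$. We may thus normalize $D(0,0)=I$. Then $p/\det D$ has constant term one, so $m(p/\det D)\ge0$. ∎

### B. Proof of Lemma 1

The constant case is trivial. Suppose first that $Y>0$, with median $M$. The function $s\mapsto\Pr(Y>s)$ is log-concave [15], and it equals $1$ at $0$ and $1/2$ at $M$. Consequently
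$$\Pr(Y\le s)\le(s/M)\log2\quad(s\le M),\qquad \Pr(Y>s)\le2^{-s/M}\quad(s\ge M).$$
For the intervals $I_k=(2^kM,2^{k+1}M]$, $k\in\mathbb Z$, this gives
$$\sum_k\sqrt{\Pr(Y\in I_k)}\le\frac{\sqrt{\log2}}{1-2^{-1/2}}+\sum_{k\ge0}2^{-2^{k-1}}<4.5 .$$

Consecutive thresholds of $\mathcal Q$ have ratio $1/\theta\ge e^{2\delta}$. Each $I_k$ therefore meets at most $2+(\log2)/(2\delta)\le2.35/\delta$ cells. By the Cauchy–Schwarz inequality, the sum in the lemma is at most $4.5\sqrt{2.35/\delta}$.

For general $Y$, condition on its sign. This preserves log-concavity and costs a factor of at most $\sqrt2$, and $4.5\sqrt{4.7}<10$. ∎

### C. Proof for Theorem 1

Put $\epsilon=1-\rho/r$, $\Gamma=2n\gamma^2/\epsilon$ and $V=WJ$.

*Step 1: reduction to a fixed schedule.* Take any random disturbance on a $W\times J$ rectangle with expected energy at most $nV$. Apply independent copies of it to consecutive windows of $J$ rows.

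Let $W$ exceed a threshold depending only on the scheme and on $r$. By Definition 2 and the reverse Fatou lemma, the expected number of events per window, averaged over sufficiently many windows, is at most
$$\big(\rho+(r-\rho)/4\big)V=(1-3\epsilon/4)\,rV .$$
The corresponding average energy of $x$ is at most $n\gamma^2V$. By Markov's inequality, some window has, with probability at least $\epsilon/4$, both at most $rV$ events and state energy at most $\Gamma V$. This event does not depend on later windows. Fix values of the earlier disturbances for which its conditional probability is at least $\epsilon/4$.

For a set $S$ of labels in this window, let $x^S$ be the state in the window when its events are forced to be $S$. It equals $x$ whenever the trigger selects $S$. We count the possible sets, as in [7]. With $s=r/(r+q)$, the number of sets with $|S|\le rV$ is at most $s^{-rV}(1+s)^{qV}\le e^{r\chi(r)V}$. Hence
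$$\epsilon/4\le e^{r\chi(r)V}\max_{|S|\le rV}\Pr(|x^S|^2\le\Gamma V). \tag{7}$$
For a row-triggered scheme, the maximum may be restricted to unions of rows.

*Step 2: proof of (2).* Let the disturbance in the window be a standard Gaussian vector $\omega$. Put $T=P_{W,J}$ and $\zeta=T^{-1}\omega$, with one block per site. Then $\|T\|\le1+\|A\|$.

At each site, $x^S-\zeta$ depends only on the fixed past and on the inputs at earlier sites. By induction, those inputs are functions of the earlier components of $C\zeta$ whose labels lie in $S$. So Lemma 3 applies with $k=|S|$, and (7) yields
$$\frac{\log\det(T^TT+tI)}{2V}\le\frac{t\Gamma}2+\frac r2\log\Big(1+\frac{\|T\|^2}t\Big)+r\chi(r)+\frac{\log(4/\epsilon)}V. \tag{8}$$
By Lemma 2 and monotonicity in $t$, the left side has lower limit at least $m$ as $W,J\to\infty$. The choice $t=r/\Gamma=(r-\rho)/(2n\gamma^2)$ gives (2).

*Step 3: proof of (3).* Fix $S$ and reveal the transmitted values in causal order. We claim that each list of values determines a convex cell of vectors $\omega$. Indeed, on the current cell all inputs that affect the next sample are constant. That sample is thus an affine function of $\omega$ on the cell, and its quantized value confines it to an interval.

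On a convex cell of positive probability, the conditional law of $\omega$ is log-concave. By [15], the next sample is conditionally constant or log-concave. Repeated use of Lemma 1 shows that the final cells $\mathcal C$ satisfy
$$\sum_{\mathcal C}\sqrt{\Pr(\mathcal C)}\le(100/\delta)^{rV/2}.$$

On each final cell, $x^S-\zeta$ is constant. Lemma 3 with $k=0$ bounds the probability that $\zeta$ lies in any given ball of radius $\sqrt{\Gamma V}$ by
$$\beta=e^{t\Gamma V/2}\det(T^TT+tI)^{-1/2}.$$
Therefore
$$\Pr(|x^S|^2\le\Gamma V)\le\sum_{\mathcal C}\min\{\Pr(\mathcal C),\beta\}\le\sqrt\beta\,(100/\delta)^{rV/2}.$$
Insert this into (7) and let $W,J\to\infty$. We obtain $m\le t\Gamma/2+r\log(100/\delta)+2r\chi(r)$. Letting $t\to0$ gives (3). ∎

### D. Proof for Theorem 2

*Lower bound.* Take $r=\rho+\ell^{-2}$. Use (2) if $\ell=\log\gamma$, and (3) otherwise. In both cases $m\le(\rho+\ell^{-2})(\ell+c\log\ell)$, which gives the lower bound in (4).

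*Tiles.* Take $D,N$ from Lemma 4, and let $\nu$ bound the degree of $D$ in each variable. By (1),
$$Dy=NZBu+Nw. \tag{9}$$
Tile the strip with squares of side $L+\nu$. The first $\nu$ rows and first $\nu$ columns of a tile form its *frame*, and the remaining $L\times L$ square is its *core*. Transmit everything in the frames and in the leftover columns at the right edge. Put $v=\mathcal Q(y)-y$ at transmitted labels and $v=0$ elsewhere.

On a core, the left side of (9) is $D_Ly_{\rm core}+D'y_{\rm frame}$. Here $D_L=D_{L,L}$ is unit lower triangular and $\|D'\|\le c$. The controller can compute causally
$$y^0=D_L^{-1}\big((NZBu)_{\rm core}-D'\mathcal Q(y_{\rm frame})\big).$$
Then $y_{\rm core}-y^0=D_L^{-1}f$, where $f=(Nw)_{\rm core}+D'v_{\rm frame}$. Over all tiles together, $\|f\|\le c(\|w\|+\|v\|)$.

*Schedule.* Fix $0<t\le1$ and $\Theta>1$. Let $g_a$ be the rows of $[\sqrt t\,D_L^{-1}\ \ I]$, indexed by the $qL^2$ core labels in causal order. With $\xi=(f/\sqrt t,\ v_{\rm core})$,
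$$y_a+v_a-y_a^0=g_a\xi. \tag{10}$$
Go through the labels in order. Select $a$ for transmission if the distance from $g_a$ to the span of the previously selected rows exceeds $\Theta$. The same selection serves all cores.

If $k$ labels are selected, the Gram determinant of their rows is at least $\Theta^{2k}$. It is a principal minor of $I+tD_L^{-1}D_L^{-T}$. This matrix dominates $I$, so its principal minors do not exceed its determinant, which is $\det(D_L^TD_L+tI)$. Lemmas 2 and 4 give
$$k\log\Theta\le L^2\big(m+ct^\alpha+c/(tL)\big). \tag{11}$$

*Reconstruction.* At transmitted labels set $\hat y=\mathcal Q(y)$. For an unselected label $a$, orthogonal projection gives $g_a=\sum_b\lambda_{ab}g_b+g_a'$, where $b$ runs over earlier selected labels and $|g_a'|\le\Theta$. Set
$$\hat y_a=y_a^0+\sum_b\lambda_{ab}\big(\mathcal Q(y_b)-y_b^0\big).$$
By (10), $y_a-\hat y_a=g_a'\xi$. This expression involves no label later than $a$. Hence, on every horizon, the error $\Delta=y-\hat y$ satisfies
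$$\|\Delta\|\le cL\Theta t^{-1/2}(\|w\|+\|v\|).$$

*Closing the loop.* Apply $u=\mathcal K\hat y$. Assumption 1 gives $\|(x,u)\|\le G(\|w\|+\|v\|)$ with $G=cL\Theta t^{-1/2}$. Choose $t=\ell^{-1/\alpha}$ and $L=\lceil\ell^2/t\rceil$, and then choose $\Theta$ so that $G=e^\ell/(2+2\|C\|)$. This gives $\log\Theta=\ell-O(\log\ell)$.

Since $\|v\|\le\delta\|C\|\,\|x\|$ and $G\delta\|C\|\le1/2$, the scheme has gain $2G\le e^\ell\le\gamma$. By (11), its density is at most
$$\frac{m+c/\ell}{\log\Theta}+\frac{2q\nu}L=\frac m\ell+O\Big(\frac{\log\ell}{\ell^2}\Big).\qquad∎$$

### E. Proof for Theorem 3

*(i)* Let $\sigma$ be the norm of $(I-z_1A_{11})^{-1}$ on one row. Testing it on an eigenvector for an eigenvalue of modulus at least one, placed at $i=0$, shows that $\sigma\ge\sqrt W$. Let $f$ be a real unit signal attaining the norm. Take $w_v=0$ and $w_h(\cdot,j)=\omega_jf$, with the $\omega_j$ independent and uniform on $[-1,1]$.

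Condition on the rows before $j$. If row $j$ is silent, its inputs take predetermined values. Then $x_h(\cdot,j)$ equals $\omega_j(I-z_1A_{11})^{-1}f$ plus a fixed vector. So the probability that the row is silent and $|x_h(\cdot,j)|\le R$ is at most $R/\sigma$.

By the gain bound, at most $\gamma^2J/R^2$ of the first $J$ rows have $|x_h(\cdot,j)|>R$. With $R=(\gamma^2\sigma)^{1/3}$, the expected fraction of silent rows is at most $2(\gamma/\sigma)^{2/3}$. By Fatou's lemma, the lower limit of this fraction obeys the same bound for some $w$. The bound tends to zero as $W\to\infty$.

*(ii)* Fix $m'<\bar m$. Choose a symmetric union $\Omega$ of at most two arcs, of total length $2\pi\kappa>0$, on which $\mu\ge m'$. Let $\mathcal U\subset\mathbb R^W$ consist of the signals whose discrete Fourier transform is supported in $\Omega$. Then $\dim\mathcal U/W\to\kappa$. Let $\tilde z$ be the cyclic shift, and put $H(z)=z(I-zA_{11})^{-1}A_{12}$.

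In a window, let $w_v(\cdot,j)=\omega_j$ be independent standard Gaussian vectors in $\mathcal U^{n_v}$. Define
$$\zeta_j=F(\tilde z)\zeta_{j-1}+\omega_j,\qquad\zeta_{-1}=0.$$
Set $w_h(0,j)=(H(\tilde z)\zeta_j)(0)$, and $w_h=0$ elsewhere. The response of (1) to this disturbance alone is exactly $x_v(\cdot,j)=\zeta_j$ and $x_h(\cdot,j)=H(\tilde z)\zeta_j$.

By cyclic stationarity, $\mathbb E|w_h(0,j)|^2=W^{-1}\mathbb E|H(\tilde z)\zeta_j|^2$, which is bounded independently of $W$. For fixed $J$ and large $W$, the expected disturbance energy is therefore at most $nV$, and (7) applies.

Let $S$ be a union of rows, and let $X_j$ be the orthogonal projection of $x_v^S(\cdot,j)$ onto $\mathcal U^{n_v}$. By induction, $X_j-\zeta_j$ is a function of the vectors $(C_1H(\tilde z)+C_2)\zeta_{j'}\in\mathcal U^q$ for transmitted rows $j'<j$. There are at most $rV/(qW)$ transmitted rows. Hence Lemma 3 applies with one block per row, with $T=I-z_2F(\tilde z)$ restricted to $(\mathcal U^{n_v})^J$, and with $k\le rV\dim\mathcal U/W$. This gives (8) with its second term on the right multiplied by $\dim\mathcal U/W$.

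Making $z_2$ cyclic changes $T$ by rank at most $n_vW$. Let $W\to\infty$ and then $J\to\infty$. Interlacing and Riemann sums, as in Lemma 2, show that the left side of (8) has lower limit at least
$$\frac1{4\pi^2}\int_\Omega\int_{-\pi}^{\pi}\log|\det(I-e^{\mathrm i\psi}F(e^{\mathrm i\phi}))|\,d\psi\,d\phi=\frac1{2\pi}\int_\Omega\mu\ \ge\ \kappa m'.$$
With $t=r/\Gamma$ we obtain
$$\kappa m'\le r\left[\frac12+\frac\kappa2\log\Big(1+\frac{c\gamma^2}{r-\rho}\Big)+\chi(r)\right].$$
The choice $r=\rho+(\log\gamma)^{-2}$ gives $\rho\ge(m'-o(1))/\log\gamma$. Since $m'<\bar m$ was arbitrary, (ii) follows. ∎

### F. Proof for Theorem 4

The lower bound follows from (3), used as in Appendix D, and from Theorem 3(ii). For the upper bound, transmit the rows whose index is a multiple of an integer $K\ge2$.

*Offsets.* Apply $u=u^\circ+pa$, where the scalar signal $a$ is supported on transmitted rows. Let $x^\circ,y^\circ$ be the response to $u^\circ$ and $w$. Then
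$$x=x^\circ+\operatorname{adj}(P)ZBa,\qquad y=y^\circ+ba,\qquad b=C\operatorname{adj}(P)ZB .$$
The polynomial $b$ has degree at most one in $z_2$, and $b(z_1,0)=C_1B_1z_1$. On transmitted rows, therefore,
$$y(i,j)=y^\circ(i,j)+C_1B_1\,a(i-1,j).$$
Dividing $py^\circ=bu^\circ+C\operatorname{adj}(P)w$ by $1-A_{11}z_1$ gives the row recursion
$$y_j^\circ=F(z_1)y_{j-1}^\circ+s_j+f_j .$$
Here $s$ depends strictly causally on $u^\circ$, and $\|f\|\le c\|w\|$.

*Predictor.* Let $\Phi$ be the outer function in the unit disk with $\Phi(0)>0$ and boundary modulus $e^{Km}\max\{1,|F|\}^{-K}$. It has real coefficients, and $\Phi(0)=1$ by (5). The norm of an analytic function of $z_1$ on a row is at most its supremum on the disk. Thus
$$\|\Phi F^k\|\le e^{Km},\qquad\|F^k\|\le e^{K\bar m},\qquad0\le k\le K. \tag{12}$$

Put $\bar y_j=F\hat y_{j-1}+s_j$, with $\hat y_{-1}=0$. On silent rows and in column $0$, set $\hat y=\bar y$. On a transmitted row, define
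$$o_j=\bar y_j+(1-\Phi)(\hat y_j-\bar y_j).$$
For $1\le i<W$ the value $o(i,j)$ is available at site $(i-1,j)$, and we set
$$a(i-1,j)=-\frac{o(i,j)}{C_1B_1},\qquad\hat y(i,j)=o(i,j)+\mathcal Q(y(i,j)).$$
Finally, let $a(W-1,j)=0$ and $u^\circ=\mathcal K\hat y$.

*Estimates.* Write $\Delta=y^\circ-\hat y$, and let $\|\cdot\|_*$ be the norm over transmitted rows. In column $0$ we have $\Delta(0,j)=A_{22}\Delta(0,j-1)+f(0,j)$. At the other transmitted sites $y=y^\circ-o$, so $|\Delta|\le\delta|y^\circ-o|$. Hence
$$\|\Delta\|_*\le\delta\|y^\circ-o\|_*+c\|f\| .$$
On a transmitted row, the definitions give
$$y_j^\circ-o_j=\Phi\Big(F^K\Delta_{j-K}+\sum_{k=0}^{K-1}F^kf_{j-k}\Big)+(1-\Phi)\Delta_j .$$
By (12), $\|y^\circ-o\|_*\le e^{Km}\big(3\|\Delta\|_*+\sqrt K\|f\|\big)$. If $6\delta e^{Km}\le1$, it follows that $\|\Delta\|_*\le c\sqrt K\|w\|$.

On silent rows $\Delta_j=F\Delta_{j-1}+f_j$, so (12) gives $\|\Delta\|\le cKe^{K\bar m}\|w\|$. Assumption 1 gives a bound of the same form for $(x^\circ,u^\circ)$. So does the estimate $\|a\|\le c(\|y^\circ\|+\|y^\circ-o\|_*)$ for $a$. The scheme thus has gain $cKe^{K\bar m}$ and density $1/K$.

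For large $\ell$, both the quantizer condition and the gain requirement hold with
$$K=\left\lfloor\min\left\{\frac{\log(1/(6\delta))}{m},\ \frac{\log\gamma-2\log\log\gamma}{\bar m}\right\}\right\rfloor,$$
where an entry is omitted if $\delta=0$ or $\gamma=\infty$, respectively. This proves (6). ∎
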